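\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumerate}
\usepackage[round,comma]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}[1]{\mathbb{I}\{#1\}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Env}{\mathcal{E}}
\newcommand{\rmax}{R_{\max}}
\newcommand{\vreg}{\widehat{v}_{\mathrm{Reg}}}
\newcommand{\hv}{\widehat{v}}
\newcommand{\hr}{\widehat{r}}
\newcommand{\MSE}[1]{\mathrm{MSE}(#1)}

\title{A Short Proof of Minimax Optimality in Offline Policy Evaluation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Li, Munos and Szepesv\'ari on the
minimax optimality of the regression estimator for off-policy evaluation in $K$-armed
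bandits. One application of the mean value theorem yields both the finite-sample noise
bound and the exact asymptotic constant, and one conditional variance accounts for the
unobserved actions. The suboptimality factor improves from order $K^2$ to order $K$.
The original statement is false when the noise is very large, and its asymptotic part
can fail when there is no noise. We prove a bound that holds for all parameters, and
show that it recovers the original inequality on a range of noise levels that is best
possible up to a constant.
\end{abstract}

\section{Introduction}

In off-policy evaluation, the average reward of one policy has to be estimated from
data that another policy collected. With finitely many actions, the obvious approach is
to average the rewards of each action and weight the averages by the target policy.
This is the regression estimator (REG). Estimators of this kind are known to be
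asymptotically efficient \citep{Hirano03}, and one would like to know how close REG is
to the best possible estimator at a given sample size.

The main theorem of \citet[Theorem~2]{LMS14}, henceforth LMS, compares the mean squared
error (MSE) of REG with the minimax risk $R_n^*$. In the notation of
Section~\ref{sec:mab}, it states that (i) for every $n$,
\begin{equation}\label{eq:lms}
\MSE{\vreg}\le K\Big\{\min\Big(4K,\ \max_a\frac{r_\Phi^2(a)}{\sigma_\Phi^2(a)}\Big)+5\Big\}R_n^*\,;
\end{equation}
(ii) in some problems $\MSE{\vreg}/R_n^*\ge ne^{-2n/(K-1)}$, so that a factor of order
$K$ is needed; and (iii) the upper limit of this ratio as $n\to\infty$ is at most one.
Their argument uses Fano's inequality, a multivariate Cram\'er--Rao inequality, a
Chernoff bound and negative association. The conference version \citep{LMS15} and the
contextual extension of \citet{Wang17} give lower bounds for sufficiently large samples.
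For rewards supported in a bounded interval, \citet{Ma21} determine the minimax risk up
to constants at all sample sizes, by way of a convex program. They also show that the
worst-case ratio for REG is essentially linear in the support size of the target policy.
Their class has no variance parameter, so it is not the class in \eqref{eq:lms}.

We prove the three parts from first principles, using none of these tools. The proof
splits the error of REG into a part due to unobserved actions and a part due to noise,
and bounds $R_n^*$ from below by each part separately. A single inequality for the noise
serves both (i) and (iii), so no separate asymptotic theory is needed.

Two corrections to the statement are unavoidable. Inequality \eqref{eq:lms} cannot hold
for all parameters, because $R_n^*$ stays bounded as the noise grows and the MSE of REG
does not. Part (iii) needs a nonzero asymptotic variance, which LMS assume implicitly.
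Our Theorem~\ref{thm:main} therefore gives an unconditional bound with an explicit noise
term. It implies \eqref{eq:lms}, with a smaller factor, whenever the lower bound asserted
in Theorem~1 of LMS is true. It also does so for every $n$ when the variance bounds are
at most $\rmax^2/4$, and for all large $n$ whatever they are.
Section~\ref{sec:examples} shows that the remaining restrictions cannot be removed.

The ingredients are classical. The mean value argument is the one that
\citet{Chernoff56} credits to Stein and Rubin, and it is close to the method of
\citet{HL51}. \citet{Young26} obtains the same one-dimensional bound from an augmented
van Trees inequality. Passing to a line segment of models is standard for linear
functionals \citep{Donoho94}, and our segment is a truncated form of the one in LMS.
Independent two-point priors on the rewards appear in \citet{Wang17}. The contribution
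here is to combine these ideas into a short proof.

\section{Multi-armed Bandit}\label{sec:mab}

The actions are $\A=\{1,\dots,K\}$. We observe $n\ge1$ independent pairs $(A_i,R_i)$,
where $A_i\sim\pi_D$ and $R_i\sim\Phi(\cdot|A_i)$. The policy $\pi_D$ is known, and
$\Phi(\cdot|a)$ is an unknown distribution with mean $r_\Phi(a)$ and variance
$\sigma_\Phi^2(a)$. For a known target policy $\pi$, the goal is to estimate
$v_\Phi^\pi=\sum_a\pi(a)r_\Phi(a)$.

Fix $\rmax>0$ and variance bounds $\sigma^2(a)\ge0$. Let $\Env$ be the class of all
$\Phi$ with $0\le r_\Phi(a)\le\rmax$ and $\sigma^2_\Phi(a)\le\sigma^2(a)$ for every $a$.
Put
\[
\MSE{\hv}=\E\big[(\hv-v_\Phi^\pi)^2\big],\qquad
R_n^*=\inf_{\hv}\sup_{\Phi\in\Env}\MSE{\hv},\qquad
V_1=\sum_a\frac{\pi^2(a)}{\pi_D(a)}\,\sigma^2(a).
\]
Statements that involve $V_1$ presuppose that $\pi_D$ is positive; an action that neither
policy takes can be deleted. For $B\subset\A$, let $p_{B,n}=(1-\pi_D(B))^n$ be the
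probability that no action of $B$ is observed, and write $p_{a,n}=p_{\{a\},n}$.

\subsection{A Minimax Lower Bound}

There are two obstacles to estimation: some actions are never observed, and the others
are observed with noise. The following theorem has one part for each.

\begin{theorem}\label{thm:lb}
The following bounds hold for all $n,\pi,\pi_D,\rmax$ and $\sigma^2$.
\begin{enumerate}[(i)]
\item If $B_1,\dots,B_J\subset\A$ are disjoint, then
$R_n^*\ge\frac14\rmax^2\sum_j\pi^2(B_j)\,p_{B_j,n}$.
\item If the numbers $m_a>0$ satisfy $m_a\ge n\pi_D(a)$, then
\[
W:=\sum_a\frac{\pi^2(a)\sigma^2(a)}{m_a}\le(1+\eta)^2R_n^*,
\qquad\text{where}\quad
\eta:=\frac{2}{\rmax}\max_a\frac{\sigma(a)}{\sqrt{m_a}}\,.
\]
In particular, $\liminf_{n\to\infty}nR_n^*\ge V_1$.
\end{enumerate}
\end{theorem}

\begin{proof}
For the first part, toss independent fair coins $\xi_j\in\{0,1\}$. Let the actions in
$B_j$ always pay $\rmax\xi_j$, and let all other actions pay zero. Each such $\Phi$ lies
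in $\Env$ and has value $\rmax\sum_j\pi(B_j)\xi_j$. Given the data, the coins of the
observed sets are known, and the other coins are still independent and fair. The
conditional variance of the value is therefore
\[
\tfrac14\rmax^2\sum_j\pi^2(B_j)\,\one{B_j\text{ is not observed}}.
\]
No function of the data has conditional MSE below this variance. Taking expectations
bounds the average MSE from below, and hence also the worst-case MSE.

For the second part, assume $W>0$ and put $h(a)=\pi(a)/m_a$. Let $\Phi_t(\cdot|a)$ be
normal with mean $t\,h(a)\sigma^2(a)$ and variance $\sigma^2(a)$; this is a point mass at
zero if $\sigma(a)=0$. Then $\Phi_t$ has value $tW$, and it lies in $\Env$ for
\[
0\le t\le T:=\rmax\big/\max_a h(a)\sigma^2(a).
\]
The density of the data under $\Phi_t$ with respect to their law under $\Phi_0$ is
$\exp\sum_i\{t\,h(A_i)R_i-\frac12t^2h^2(A_i)\sigma^2(A_i)\}$. Its logarithmic derivative
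$S_t=\sum_ih(A_i)\{R_i-t\,h(A_i)\sigma^2(A_i)\}$ is a sum of independent centered terms,
so
\[
\E_t[S_t]=0,\qquad \E_t[S_t^2]=\sum_an\pi_D(a)h^2(a)\sigma^2(a)\le W.
\]
Suppose that $\hv$ has MSE at most $\varepsilon^2$ throughout $\Env$. Projecting it onto
$[0,\rmax]$ does not increase its error, so we may take it to be bounded. The Gaussian
integral $g(t)=\E_t[\hv]$ can then be differentiated under the integral sign, and
Cauchy--Schwarz gives
\[
|g(t)-tW|\le\varepsilon,\qquad
g'(t)=\E_t[\hv S_t]=\E_t[(\hv-tW)S_t]\le\varepsilon\sqrt W .
\]
By the mean value theorem,
\[
TW-2\varepsilon\le g(T)-g(0)\le T\varepsilon\sqrt W,
\qquad\text{so}\qquad
\sqrt W\le\Big(1+\frac{2}{T\sqrt W}\Big)\varepsilon .
\]
Since $\pi(a)\sigma(a)/\sqrt{m_a}\le\sqrt W$, we have
$h(a)\sigma^2(a)\le\sqrt W\,\sigma(a)/\sqrt{m_a}$, and thus $2/(T\sqrt W)\le\eta$.
Letting $\varepsilon^2\downarrow R_n^*$ proves the inequality. For the last assertion
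take $m_a=n\pi_D(a)$, so that $W=V_1/n$ and $\eta\to0$.
\end{proof}

With $J=1$, part (i) is the first bound in Theorem~1 of LMS. Part (ii) contains their
asymptotic bound, and it gives their bound $R_n^*\ge V_1/(4n)$ as soon as
$n\pi_D(a)\ge4\sigma^2(a)/\rmax^2$ for all $a$.

\subsection{Regression Estimator}

Let $n(a)$ count the occurrences of $a$ in the data. Let $\hr(a)$ be the average of the
corresponding rewards, with $\hr(a)=0$ if $n(a)=0$. The regression estimator is
$\vreg=\sum_a\pi(a)\hr(a)$. Write $u_{a,n}=\E[\one{n(a)>0}/n(a)]$, where $0/0=0$.

\begin{proposition}\label{prop:reg}
For every $\Phi\in\Env$,
\[
\MSE{\vreg}\le(K-1)\sum_a\pi^2(a)r_\Phi^2(a)\,p_{a,n}+\sum_a\pi^2(a)\sigma^2(a)\,u_{a,n}.
\]
\end{proposition}

\begin{proof}
Condition on $A_1,\dots,A_n$. The errors $\hr(a)-r_\Phi(a)$ of the observed actions are
independent and centered, so the conditional MSE equals
\[
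\Big(\sum_{a:\,n(a)=0}\pi(a)r_\Phi(a)\Big)^2
+\sum_{a:\,n(a)>0}\frac{\pi^2(a)\sigma_\Phi^2(a)}{n(a)}\,.
\]
The first sum has at most $K-1$ terms. Apply Cauchy--Schwarz to it and take expectations.
\end{proof}

From now on $m_a=\max(1,n\pi_D(a))$, and $W_n$ and $\eta_n$ are the corresponding values
of $W$ and $\eta$ in Theorem~\ref{thm:lb}. Note that $W_n\le V_1/n$. We also put
$\rho=\max_ar_\Phi^2(a)/\sigma^2(a)\in[0,\infty]$, which is at most the maximum in
\eqref{eq:lms}.

\begin{theorem}[Minimax Optimality of REG]\label{thm:main}\leavevmode
\begin{enumerate}[(i)]
\item Let $\lambda=(1+\eta_n)^2$, or let $\lambda$ be any other positive number with
$W_n\le\lambda R_n^*$. For all $n,\pi,\pi_D,\rmax,\sigma^2$ and all $\Phi\in\Env$,
\begin{equation}\label{eq:general}
\MSE{\vreg}\le\big\{(K-1)\min(4,\lambda\rho)+2\lambda\big\}R_n^*.
\end{equation}
If $\lambda\le\max(4,\,2+K/2)$, then
\begin{equation}\label{eq:clean}
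\MSE{\vreg}\le K\big\{\min(1,\rho)+5\big\}R_n^*,
\end{equation}
which implies \eqref{eq:lms}. In particular, \eqref{eq:clean} holds if
$\sigma^2(a)\le\frac14\rmax^2\max(1,n\pi_D(a))$ for all $a$, and it holds if
$R_n^*\ge V_1/(4n)$.
\item Let $K\ge2$, let $\pi=\pi_D$ be uniform, let $\sigma^2=0$, and let every reward
equal $\rmax$. Then for all $n$,
\[
\MSE{\vreg}/R_n^*\ge4ne^{-2n/(K-1)}.
\]
The right side is $2(K-1)/e$ at $n=(K-1)/2$, and $4(K-1)/e^2$ at $n=K-1$.
\item If $V_1>0$, then
$\displaystyle\lim_{n\to\infty}\ \sup_{\Phi\in\Env}\MSE{\vreg}/R_n^*=1$.
\end{enumerate}
\end{theorem}

The proof uses one fact about the binomial distribution. It comes from the standard
identity for inverse binomial moments (cf.\ \citealp{CS72}).

\begin{lemma}\label{lem:inv}
We have $u_{a,n}\le2/m_a$. If $\pi_D(a)>0$, then $nu_{a,n}\to1/\pi_D(a)$.
\end{lemma}

\begin{proof}
Let $p=\pi_D(a)$, and let $N$ be binomial with parameters $n+1$ and $p$. Since
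$(n+1)p\,\P(n(a)=k)=(k+1)\,\P(N=k+1)$,
\[
(n+1)p\,u_{a,n}=\E\Big[\frac{N}{N-1}\,\one{N\ge2}\Big].
\]
The integrand lies in $[0,2]$, and it tends to one in probability when $p>0$. Together
with the trivial bound $u_{a,n}\le1$, this gives both claims.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For part (i), Theorem~\ref{thm:lb}(ii) shows that $W_n\le\lambda R_n^*$ for either choice
of $\lambda$. Consider the two sums in Proposition~\ref{prop:reg}. The first is at most
$4R_n^*$, by Theorem~\ref{thm:lb}(i) applied to the singletons. It is also at most
$\rho W_n\le\lambda\rho R_n^*$ when $\rho<\infty$, because
$p_{a,n}\le e^{-n\pi_D(a)}\le1/m_a$. The second is at most $2W_n\le2\lambda R_n^*$, by
Lemma~\ref{lem:inv}. This proves \eqref{eq:general}.

The passage to \eqref{eq:clean} is arithmetic. If $\lambda\le2+K/2$, the factor in
\eqref{eq:general} is at most $5K$. If $\lambda\le4$ and $K\ge2$, put $s=\min(1,\rho)$.
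The factor is then at most $4(K-1)s+8\le K(s+5)$, as one sees by checking $s=0$ and
$s=1$. If $\lambda\le4$ and $K=1$, then $\MSE{\vreg}\le\sigma^2(1)/n=W_n\le4R_n^*$. Each
of the two conditions that follow \eqref{eq:clean} permits $\lambda=4$.

For part (ii), the bias of REG is $-\rmax(1-1/K)^n$, and $1-1/K\ge e^{-1/(K-1)}$. Hence
$\MSE{\vreg}\ge\rmax^2e^{-2n/(K-1)}$. On the other hand, throughout $\Env$ the rewards
lie in $[0,\rmax]$ and their overall average is unbiased, so $R_n^*\le\rmax^2/(4n)$.
Also $R_n^*>0$ by Theorem~\ref{thm:lb}(i).

For part (iii), $np_{a,n}\to0$, so Proposition~\ref{prop:reg} and Lemma~\ref{lem:inv}
give $\limsup_nn\sup_{\Phi\in\Env}\MSE{\vreg}\le V_1$. Theorem~\ref{thm:lb}(ii) gives
$\liminf_nnR_n^*\ge V_1$. The ratio is never below one, by the definition of $R_n^*$.
\end{proof}

\subsection{Counterexamples}\label{sec:examples}

Two examples show that the conditions in Theorem~\ref{thm:main} are needed. In both,
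$\pi_D$ is uniform and $\pi(1)=1$.

The first concerns large noise. Let $n\ge K$, and let all rewards be normal with mean
zero and variance $\sigma^2(a)=\tau^2$. Then $\eta_n^2=4\tau^2K/(n\rmax^2)$, and the
factor in \eqref{eq:lms} is $5K$. By Cauchy--Schwarz,
\[
\MSE{\vreg}=\tau^2u_{1,n}\ge\tau^2\,\frac{\P(n(1)>0)^2}{\E[n(1)]}
\ge(1-e^{-1})^2\,\frac{\tau^2K}{n}\ge\frac{\tau^2K}{3n}\,.
\]
The constant estimate $\rmax/2$ shows that $R_n^*\le\rmax^2/4$, and so
$\MSE{\vreg}/R_n^*\ge\eta_n^2/3$. Thus the term $2(1+\eta_n)^2$ in \eqref{eq:general} has
the right order. Moreover, \eqref{eq:lms} fails here once $\eta_n^2>15K$, whereas
Theorem~\ref{thm:main}(i) proves it in every problem with $\eta_n^2\le\max(1,K/8)$. The
step of LMS that breaks down is $R_n^*\ge V_1/(4n)$, which is false in this example once
$\eta_n>2$.

The second concerns $V_1=0$. Let $K=2$ and $\sigma^2=0$, and let every reward equal
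$\rmax$. Then $\MSE{\vreg}=2^{-n}\rmax^2$. The estimator that reports a reward of action
$1$ if there is one, and $\rmax/2$ otherwise, shows that $R_n^*\le2^{-n}\rmax^2/4$. The
ratio is at least $4$ for every $n$, so part (iii) fails without its hypothesis.

\section{Extensions}

\subsection{Clipped Regression Estimator}

In the first example REG fails only because it ignores the known range of the means.
Using that range gives a factor linear in $K$ with no condition on the noise.

\begin{corollary}
Let $\widetilde r(a)$ be the projection of $\hr(a)$ onto $[0,\rmax]$, and let
$\widetilde v=\sum_a\pi(a)\widetilde r(a)$. Then $\MSE{\widetilde v}\le16K\,R_n^*$ for
all parameters and all $\Phi\in\Env$.
\end{corollary}

\begin{proof}
Put $m_a'=\max(m_a,\,2\sigma^2(a)/\rmax^2)$. Splitting on whether $n(a)=0$ and using
Lemma~\ref{lem:inv},
\[
\E\big[(\widetilde r(a)-r_\Phi(a))^2\big]
\le\rmax^2p_{a,n}+\min\Big(\rmax^2,\frac{2\sigma^2(a)}{m_a}\Big)
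=\rmax^2p_{a,n}+\frac{2\sigma^2(a)}{m_a'}\,.
\]
The numbers $m_a'$ have $\eta\le\sqrt2$. Cauchy--Schwarz and the two parts of
Theorem~\ref{thm:lb} now give
$\MSE{\widetilde v}\le K\{4+2(1+\sqrt2)^2\}R_n^*\le16K\,R_n^*$.
\end{proof}

\subsection{Contextual Bandits}

Suppose that there are $M$ contexts, drawn from a known distribution $\mu$. As LMS
observe, a context--action pair can be treated as one action, with the policies
$\mu(x)\pi_D(a|x)$ and $\mu(x)\pi(a|x)$. All the results above then apply with $MK$ in
place of $K$.

\section{Conclusions}

Each of the two terms in the risk of REG is matched by an elementary lower bound, and
adding the two comparisons proves its minimax optimality. When
$\sigma^2(a)\le\frac14\rmax^2\max(1,n\pi_D(a))$ for all $a$, the worst-case suboptimality
factor for $K\ge2$ lies between $4(K-1)/e^2$ and $6K$. This is the order that LMS
conjectured, and it agrees with what \citet{Ma21} found for bounded rewards. We make no
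claim about Markov decision processes. There, different trajectories share rewards, so
the lower bounds do not carry over merely by treating trajectories as actions.

\end{document}
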